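# Absorption of Auxiliary Covariates by the Error Covariance in Matrix Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix autoregression with auxiliary covariates of Sun, Shang and Chen is fitted by penalizing the RKHS norm of the covariate effect $g$ while estimating a Kronecker-product error covariance. In this paper, we ask whether the fitted covariance can take the place of the covariates, and what then happens to the fitted dynamics. We consider growing $M\times N$ grids, with $M\le N$ of the same order, and $T\gg N\log^2N$ frames. When the penalty weight is $\lambda\sim\theta M\log N$, the estimated effect converges to the minimizers of $\operatorname{rank}(g-f)+\theta\|f\|^2$. With several covariates the rank becomes a weighted noncommutative rank. This gives a sharp threshold for consistency, far below the order $MN$ allowed when the covariance is held fixed. For a product kernel, the estimator deletes the *largest* singular components of $g$ and leaves the others unshrunk. On non-square grids, a deleted or omitted covariate can make the fitted autoregression explosive although the data are stationary. We compute the limiting roots in a class of models. We also show that omitting a sufficiently strong and persistent covariate causes explosion for almost every parameter value.

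**Keywords:** Matrix Autoregressive Model, Kronecker Covariance, Penalized Likelihood, Noncommutative Rank, Stationarity

## 1 Introduction

Gridded spatio-temporal data are often driven by a few non-spatial indices. For example, global maps of total electron content (TEC) respond to the solar wind. For such data, Sun et al. [2023] propose the Matrix Auto-Regression with Auxiliary Covariates (MARAC), which adds smooth covariate effects to the matrix autoregression (MAR) of Chen et al. [2021]. Their penalized maximum likelihood estimator (PMLE) fits the effects jointly with the autoregressive coefficients and a Kronecker-product error covariance.

Their equation (8) observes that the covariate term can also be counted as part of the error. The estimator has this option too, and it is penalized for using the covariates but not for enlarging the covariance. This raises the question of the present paper: *when does the PMLE move a covariate effect into the covariance, which part does it move, and is the fitted model still stationary afterwards?*

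The Kronecker structure makes the move cheap. With the covariance held fixed, ignoring a spatial pattern $u(s)v(s')$ on an $M\times N$ grid costs order $MN$ in log-likelihood per frame. With the covariance free, one can inflate the column variance in the single direction $v$, which costs only order $M\log N$. To leading order this price does not depend on the amplitude of the pattern, whereas the penalty saved is quadratic in the amplitude. The strongest patterns are therefore the first to go.

We prove three results. First, we find the limit of the PMLE when $\lambda$ is of order $M\log N$, for any continuous kernel, autoregressive order and number of covariates. This yields the exact threshold for consistency, including its constant. Second, we show that a lost covariate can push a fitted root far outside the unit circle, and we compute that root. In one example the true spectral radius is $0.9$, and the fit is explosive once the autocorrelation of the covariate exceeds $1/27$. Third, we show that explosion is generic when a strong and persistent covariate is omitted.

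Three threads of literature are related. The first is the theory of the estimator. Sun et al. [2023] prove asymptotic normality on a fixed grid for $\lambda=o(T^{-1/2})$, and ask how $\lambda$ should scale with the resolution. Later versions of their paper add convergence rates on growing grids. Upper bounds of this kind do not locate the point of failure or describe the estimator beyond it. Confounding of mean and covariance is familiar for spatial and matrix-variate data [Paciorek, 2010, Hornstein et al., 2019]. A scalar precursor of our first result is that a light-tailed prior overrides a conflicting heavy-tailed likelihood [Dawid, 1973, O'Hagan, 1979].

The second thread relates the boundedness of the Kronecker likelihood to common zero blocks of the data matrices [Drton et al., 2021, Améndola et al., 2021, Derksen and Makam, 2021]. The same zero blocks define the rank in our limit. We extract them by thresholding eigenvalues, as one rounds a fractional vertex cover; Franks et al. [2023] use a related rounding in operator scaling. The log-determinant is a well-known surrogate for rank [Fazel et al., 2003]. Here it arises unintentionally, and it acts on the estimation *error*.

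The third thread concerns the stability of fitted models. The Yule–Walker fit of an unrestricted vector autoregression (VAR) to a nondegenerate stationary series is stable, whatever has been omitted [Whittle, 1963]. Least squares fits with exogenous inputs need not be [Söderström and Stoica, 1981]. For the MAR model, Hecq et al. [2026] report occasional explosive estimates in simulations near a unit root. The explosion found here persists as $T\to\infty$ and needs no true autoregressive root near the unit circle. We know of no earlier result on either the rank-penalized limit or this explosion.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to the global grid and Section 5 concludes. Proofs are in the appendices.

## 2 Method

### 2.1 Notation

For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\rho(\cdot)$ are the operator norm, Frobenius norm and spectral radius. Positive constants $c,C$ may change from line to line, and $\mathbf W\asymp\mathbf W'$ means $c\mathbf W'\preceq\mathbf W\preceq C\mathbf W'$. We identify $\boldsymbol\Phi=\mathbf B\otimes\mathbf A$ with the map $\boldsymbol\Phi(\mathbf X)=\mathbf A\mathbf X\mathbf B^\top$. The orthogonal projection onto a subspace $U$ is $\boldsymbol\Pi_U$, and $\boldsymbol\Pi_U^\perp=\mathbf I-\boldsymbol\Pi_U$. The average over $t=1,\dots,T$ is $\mathbb E_T$.

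Let $K$ be a continuous kernel on $[0,1]^2$ with Reproducing Kernel Hilbert Space (RKHS) $\mathcal H_K$. For a function $f$, let $[f]$ be the $M\times N$ matrix with entries $f(i/M,j/N)$. For $f=(f_1,\dots,f_D)\in\mathcal H_K^D$, put $\|f\|^2=\sum_d\|f_d\|_{\mathcal H_K}^2$. Bounded subsets of $\mathcal H_K$ are equicontinuous, so weak convergence in $\mathcal H_K$ implies uniform convergence.

### 2.2 Model and Estimator

We study the MARAC$(P,1)$ model

$$\mathbf X_t=\sum_{p=1}^P\mathbf A_p^*\mathbf X_{t-p}\mathbf B_p^{*\top}+\sum_{d=1}^D[g_d]\,z_{t-1,d}+\mathbf E_t,\qquad \mathbf{vec}(\mathbf E_t)\overset{\rm i.i.d.}{\sim}\mathcal N(\mathbf 0,\boldsymbol\Sigma^*),\tag{1}$$

where $g\in\mathcal H_K^D$ and $\boldsymbol\Sigma^*=\boldsymbol\Sigma_c^*\otimes\boldsymbol\Sigma_r^*$. For candidates $\boldsymbol\Phi_p=\mathbf B_p\otimes\mathbf A_p$ and $f\in\mathcal H_K^D$, the residual is

$$\mathbf R_t=\mathbf X_t-\sum_p\boldsymbol\Phi_p(\mathbf X_{t-p})-\sum_d[f_d]z_{t-1,d},\qquad \mathbf r_t=\mathbf{vec}(\mathbf R_t).$$

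The PMLE $(\widehat{\boldsymbol\Phi},\widehat g,\widehat{\boldsymbol\Sigma})$ is any global minimizer, over these candidates and $\boldsymbol\Sigma=\boldsymbol\Sigma_c\otimes\boldsymbol\Sigma_r\succ0$, of

$$\ell+\lambda\|f\|^2,\qquad \ell=\log\det\boldsymbol\Sigma+\mathbb E_T\,\mathbf r_t^\top\boldsymbol\Sigma^{-1}\mathbf r_t.\tag{2}$$

This is twice the loss (10) of Sun et al. [2023], with the same $\lambda>0$. Their truncated estimator is the case of a finite-rank kernel. We allow $\lambda=\infty$, meaning $f=0$, which gives the MAR maximum likelihood estimator with the covariates omitted. We write

$$\mathrm{MSE}(\widehat g)=(MN)^{-1}\sum_d\|[\widehat g_d-g_d]\|_{\rm F}^2.$$

### 2.3 Weighted Rank

A *cover* of matrices $\mathbf F_1,\dots,\mathbf F_D$ of the same size is a pair of subspaces $(U,V)$ with $\boldsymbol\Pi_U^\perp\mathbf F_d\boldsymbol\Pi_V^\perp=\mathbf 0$ for all $d$. For $\nu\ge1$, define

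$$\mathrm{rk}_\nu(\mathbf F_1,\dots,\mathbf F_D)=\min\{\nu\dim U+\dim V:\ (U,V)\text{ is a cover}\}.$$

For a tuple $\varphi$ of functions on $[0,1]^2$, let $\mathrm{rk}_\nu(\varphi)\in[0,\infty]$ be the supremum of this quantity over the restrictions of $\varphi$ to finite product sets $S\times S'$.

When $D=1$, this is the ordinary rank for every $\nu$. When $\nu=1$, it is the noncommutative rank [Fortin and Reutenauer, 2004]. It does not increase under $\mathbf F_d\mapsto\mathbf L\mathbf F_d\mathbf L'^\top$. For matrices of fixed size its sublevel sets are closed, because Grassmannians are compact. Hence it is weakly lower semicontinuous on $\mathcal H_K^D$, and for $\theta>0$ the functional

$$J_\theta(f)=\mathrm{rk}_\nu(g-f)+\theta\|f\|^2\tag{3}$$

has a nonempty set of minimizers $\mathcal M_\theta$.

## 3 Theoretical Analysis

We first describe the estimated covariate effects, and then the estimated dynamics.

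### 3.1 Limit of the PMLE and the Consistency Threshold

**Assumption 3.1.1** (Growing Grid).

1. *$M\le N$, $N\to\infty$, $N/M\to\nu\in[1,\infty)$ and $T/(N\log^2N)\to\infty$.*
2. *$P$, $D$, $K$ and $g\ne0$ are fixed. The series $\mathbf z_t$ is a fixed, centered, causal Gaussian VAR with nonsingular innovation covariance, independent of $\{\mathbf E_t\}$.*
3. *The eigenvalues of $\boldsymbol\Sigma_r^*,\boldsymbol\Sigma_c^*$ lie in $[c,C]$. The coefficients of $(\mathbf I-\sum_p\boldsymbol\Phi_p^*y^p)^{-1}=\sum_k\boldsymbol\Psi_ky^k$ satisfy $\|\boldsymbol\Psi_k\|\le C\rho_0^k$ for a fixed $\rho_0<1$. The series $\mathbf X_t$ is the stationary solution of (1).*

The convention $M\le N$ can always be arranged by transposition. The sample size may be much smaller than the dimension $MN$, and $g$ may have infinite rank.

**Theorem 3.1.2** (Rank-Penalized Limit). *Under Assumption 3.1.1, the PMLE exists with probability tending to one. If $\lambda/(M\log N)\to\theta\in(0,\infty)$, then*

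$$\inf_{f\in\mathcal M_\theta}\left\{\|\widehat g-f\|+\left|\frac{d(\boldsymbol\Sigma^*,\widehat{\boldsymbol\Sigma})}{M\log N}-\mathrm{rk}_\nu(g-f)\right|\right\}\xrightarrow{p}0,$$

*where $d(\boldsymbol\Sigma^*,\boldsymbol\Sigma)=\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma^*)-MN-\log\det(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma^*)$.*

Thus the error of the covariance estimate counts the rank of what has been removed from the covariate term. The limit does not depend on the autoregressive coefficients, the noise covariance or the law of the covariates. Now define

$$\theta_c=\inf_{\|f\|<\|g\|}\frac{\mathrm{rk}_\nu(g-f)}{\|g\|^2-\|f\|^2}.\tag{4}$$

We always have $\theta_c\ge\|g\|^{-2}$, with equality when $\mathrm{rk}_\nu(g)=1$.

**Corollary 3.1.3** (Sharp Threshold). *Under Assumption 3.1.1, let $\lambda/(M\log N)\to\theta\in[0,\infty]$.*

1. *If $\theta<\theta_c$, then $\mathrm{MSE}(\widehat g)\xrightarrow{p}0$.*
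2. *If $\theta>\theta_c$, then $\mathrm P(\mathrm{MSE}(\widehat g)\ge c)\to1$ for some $c>0$.*
3. *If functions of finite rank are dense in $\mathcal H_K$, then $\theta_c<\infty$, and $\|\widehat g\|\xrightarrow{p}0$ when $\theta=\infty$.*

**Corollary 3.1.4** (Reversed Hard Thresholding). *In Theorem 3.1.2, let $D=1$ and $K=K_1\otimes K_2$. Let $g=\sum_j\sigma_j\,u_j\otimes v_j$ be the singular value decomposition in $\mathcal H_{K_1}\otimes\mathcal H_{K_2}$, and suppose that $\theta\sigma_j^2\neq1$ for all $j$. Then*

$$\widehat g\xrightarrow{p}\sum_{j:\ \theta\sigma_j^2<1}\sigma_j\,u_j\otimes v_j\quad\text{in }\mathcal H_K.$$

The failure comes from updating the covariance under a large penalty. A two-stage fit avoids it.

**Proposition 3.1.5.** *Under Assumption 3.1.1, let $\widetilde{\boldsymbol\Sigma}$ come from a pilot PMLE with penalty weight $O(M)$. Let $\widetilde g$ come from minimizing (2) with $\boldsymbol\Sigma$ fixed at $\widetilde{\boldsymbol\Sigma}$. If $\lambda=o(MN)$, then $\mathrm{MSE}(\widetilde g)=O_P((\lambda+M)/(MN))=o_P(1)$.*

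These four results are proved in Section B of the appendix, using the lemmas of Section A.

### 3.2 Stationarity of the Fitted Model

Now take $P=D=1$ and drop the lag subscript. The stationarity condition of Sun et al. [2023, Theorem 4.1.2] requires $\rho(\mathbf B\otimes\mathbf A)<1$. We call a fit *explosive* if this radius exceeds one. We begin with a class of models in which all the fitted roots can be computed.

**Assumption 3.2.1** (Covariate Acting on One Mode). *We have $\nu>1$ and $\boldsymbol\Sigma^*=\mathbf I$. The matrices $\mathbf A^*,\mathbf B^*$ are symmetric, with bounded operator norms and $\|\mathbf A^*\|_{\rm F}^2,\|\mathbf B^*\|_{\rm F}^2\ge cN$. The function $g$ has rank one, and $[g]=\kappa\mathbf u\mathbf v^\top$ for unit vectors with $\mathbf A^*\mathbf u=\alpha\mathbf u$ and $\mathbf B^*\mathbf v=\beta\mathbf v$. Here $\alpha\ne0$ and $\beta$ are fixed.*

Let $\gamma$ be the lag-one autocorrelation of the stationary series $s_t=\alpha\beta s_{t-1}+z_{t-1}$. If $z_t$ is AR(1) with coefficient $\phi$, then $\gamma=(\phi+\alpha\beta)/(1+\phi\alpha\beta)$.

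**Theorem 3.2.2** (Limiting Roots). *Suppose that Assumptions 3.1.1 and 3.2.1 hold.*

1. *If $\lambda=o(M)$, then $\rho(\widehat{\boldsymbol\Phi})=\rho(\boldsymbol\Phi^*)+o_P(1)$.*
2. *Let $\lambda/(M\log N)\to\theta\in(\|g\|^{-2},\infty]$, where $\lambda=\infty$ is allowed. The factors of $\widehat{\boldsymbol\Phi}$ can be scaled so that, uniformly up to $o_P(1)$, the eigenvalues of $\widehat{\mathbf A}$ are those of $\mathbf A^*$, and the eigenvalues of $\widehat{\mathbf B}$ are those of $\mathbf B^*$ with one copy of $\beta$ replaced by $\gamma/\alpha$. In particular,*

$$\rho(\widehat{\boldsymbol\Phi})\ge\frac{|\gamma|\,\rho(\mathbf A^*)}{|\alpha|}-o_P(1).$$

The fit reproduces the persistence $\gamma$ of the lost pattern by altering $\mathbf B$ alone, because the inflated column variance makes errors in direction $\mathbf v$ almost free. The Kronecker product then multiplies the new eigenvalue $\gamma/\alpha$ by *every* eigenvalue of $\mathbf A^*$.

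The next theorem shows that explosion does not depend on symmetry, on eigenvector structure or on rank one. It concerns a fixed grid.

**Theorem 3.2.3** (Generic Explosion). *Fix $2\le M<N$, a matrix $\mathbf G$, a Kronecker covariance $\boldsymbol\Sigma^*$, and $\boldsymbol\Phi^*=\mathbf B^*\otimes\mathbf A^*$ with $\rho(\boldsymbol\Phi^*)<1$. Let*

$$\mathbf X_t=\mathbf A^*\mathbf X_{t-1}\mathbf B^{*\top}+\kappa\mathbf Gz_{t-1}+\mathbf E_t,\qquad z_t=\phi z_{t-1}+\epsilon_t,$$

*be stationary, with $\epsilon_t$ i.i.d. standard normal and independent of $\{\mathbf E_t\}$. Assume that the matrices $\boldsymbol\Phi^{*j}(\mathbf G)$, $j\ge0$, span $\mathbb R^{M\times N}$, and that their sum $\mathbf H$ has rank $M$.*

*As $T\to\infty$, the MAR(1) maximum likelihood estimator almost surely approaches the set of minimizers of the expected loss. Let $\boldsymbol\Phi_{\kappa,\phi}$ be the coefficient of any such minimizer. As $\kappa\to\infty$ and $\phi\uparrow1$, at any relative rates, $\boldsymbol\Phi_{\kappa,\phi}$ stays bounded. Each of its limit points has among its eigenvalues all ratios $\alpha_i/\alpha_j$ of eigenvalues of $\mathbf A^*$. Hence*

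$$\liminf\rho(\boldsymbol\Phi_{\kappa,\phi})\ge\frac{\max_i|\alpha_i|}{\min_i|\alpha_i|}.\tag{5}$$

*For $M\ge3$ and each $1\le k\le M$, the assumptions hold and the right side of (5) exceeds one for Lebesgue almost every stable $(\mathbf A^*,\mathbf B^*)$ and $\mathbf G=\mathbf U\mathbf V^\top$, with $\mathbf U\in\mathbb R^{M\times k}$ and $\mathbf V\in\mathbb R^{N\times k}$.*

The bound (5) does not depend on $\rho(\boldsymbol\Phi^*)$, so the true autoregression may be arbitrarily weak. The two theorems are proved in Sections C and D of the appendix.

## 4 Application: The Global Grid

The numbers in this section are evaluations of the limits above, not simulations.

For TEC maps, Sun et al. [2023] use the Lebedev kernel, whose eigenfunctions are the real spherical harmonics $Y_l^m$. All harmonics of order $m$ share one longitude factor. The projection $g^{(m)}$ of $g$ onto them therefore has $\mathrm{rk}_\nu(g^{(m)})\le1$, for any number of covariates. Finite-rank functions are thus dense, and taking $f=g-g^{(m)}$ in (4) gives

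$$\|g\|^{-2}\le\theta_c\le\Big(\max_m\|g^{(m)}\|\Big)^{-2}.$$

The kernel truncated to $81$ harmonics has $17$ orders, so in that space $1\le\theta_c\|g\|^2\le17$. On the $181\times361$ grid, $M\log N\approx1066$, whereas $MN=65{,}341$. We do not claim that the penalized fits of Sun et al. [2023] lie above the threshold. The case $\lambda=\infty$, however, is among their candidate models.

For an example of explosion, let $\nu=2$ and $\boldsymbol\Sigma^*=\mathbf I$. Let $\mathbf A^*$ be diagonal, with entries $0.3$ in one hemisphere and $0.9$ in the other. Let $\mathbf B^*$ be the circulant average over neighboring longitudes with weights $(1/4,1/2,1/4)$. Let $g$ be a smooth function of latitude supported in the first hemisphere, and let $z_t$ be AR(1) with coefficient $\phi\ge0$. Then $\alpha=0.3$, $\beta=1$ and $\rho(\boldsymbol\Phi^*)=0.9$. Above the threshold, or with the covariate omitted, Theorem 3.2.2 gives

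$$\rho(\widehat{\boldsymbol\Phi})\xrightarrow{p}\frac{3(\phi+0.3)}{1+0.3\phi}.$$

This exceeds one for $\phi>1/27$ and is about $2.09$ for $\phi=1/2$. Iterated forecasts from such a fit diverge geometrically.

## 5 Conclusion

In this paper, we show that estimating a Kronecker covariance changes what the RKHS penalty does. At $\lambda$ of order $M\log N$, the likelihood charges for the rank of the estimation error and not for its size, so the PMLE gives up the strongest covariate patterns first. On a non-square grid, a lost pattern can then make the fitted dynamics explosive. Freezing the covariance at a lightly penalized pilot estimate keeps the covariate effects consistent for all $\lambda=o(MN)$.

Several cases remain open. Our results concern global minimizers, and the cyclic algorithm may stop elsewhere. With several covariate lags the autoregression can imitate the older ones, so the limit (3) may change. Finally, the explosion theorems do not cover square grids or $P\ge2$.

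## A Reduction to the Expected Loss

Replace $\mathbf X_t$ by $\boldsymbol\Sigma_r^{*-1/2}\mathbf X_t\boldsymbol\Sigma_c^{*-1/2}$. This conjugates the autoregressive factors, shifts $\ell$ by a constant and preserves the bound on $\boldsymbol\Psi_k$. The noise $\mathbf e_t=\mathbf{vec}(\mathbf E_t)$ is now standard normal. Put

$$\mathbf F_d=\boldsymbol\Sigma_r^{*-1/2}[g_d-f_d]\boldsymbol\Sigma_c^{*-1/2},\qquad\boldsymbol\Delta_p=\boldsymbol\Phi_p-\boldsymbol\Phi_p^*,\qquad\mathbf Y_t=\sum_d\mathbf F_dz_{t-1,d}-\sum_p\boldsymbol\Delta_p(\mathbf X_{t-p}).$$

Then $\mathbf R_t=\mathbf E_t+\mathbf Y_t$. Write $\mathbf y_t=\mathbf{vec}(\mathbf Y_t)$ and $\mathbf W=\boldsymbol\Sigma^{-1}=\mathbf W_c\otimes\mathbf W_r$, normalized by $\operatorname{tr}\mathbf W_r=M$. Let $\|\mathbf F\|_{\mathbf W}^2=\operatorname{tr}(\mathbf W_r\mathbf F\mathbf W_c\mathbf F^\top)$.

For a positive definite matrix with eigenvalues $w_i$, let $h=\sum_i(w_i-1-\log w_i)\ge0$. A bound on $h$ bounds all the eigenvalues above and away from zero. The normalization gives

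$$h(\mathbf W)=Nh(\mathbf W_r)+Mh(\mathbf W_c),\tag{6}$$

and $h(\mathbf W)$ is the divergence $d$ of Theorem 3.1.2.

Let $q=\mathbb E\|\mathbf Y_t\|_{\mathbf W}^2$, where the parameters are always held fixed in the expectation. The centered loss $\mathcal L=\ell-\mathbb E_T|\mathbf e_t|^2$ has mean $h(\mathbf W)+q$, and it vanishes at the true parameter. The innovation of $\mathbf z_{t-1}$ is independent of the earlier covariates and of $\mathbf X_{t-1},\dots,\mathbf X_{t-P}$, so

$$q\ge c\sum_d\|\mathbf F_d\|_{\mathbf W}^2.\tag{7}$$

**Lemma A.0.1.** *Let $\mathbf F$ be an $M\times N$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and put $\boldsymbol\Lambda=\mathbf I+\mathbf F^\top\mathbf W_r\mathbf F/M$. For $k\le\operatorname{rank}\mathbf F$,*

$$\begin{aligned}h(\mathbf W)+\|\mathbf F\|_{\mathbf W}^2&=Nh(\mathbf W_r)+M\log\det\boldsymbol\Lambda+Mh(\boldsymbol\Lambda^{1/2}\mathbf W_c\boldsymbol\Lambda^{1/2})\\&\ge M\sum_{j\le k}\log\frac{\sigma_j^2}{eM}+(N-M)h(\mathbf W_r)+Mh(\boldsymbol\Lambda^{1/2}\mathbf W_c\boldsymbol\Lambda^{1/2}).\end{aligned}$$

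*Proof.* The identity follows from (6) and

$$Mh(\mathbf W_c)+\|\mathbf F\|_{\mathbf W}^2=M\{\operatorname{tr}(\mathbf W_c\boldsymbol\Lambda)-N-\log\det\mathbf W_c\}.$$

Let $\mathbf U,\mathbf V$ hold the first $k$ left and right singular vectors. Since $\boldsymbol\Lambda\succeq\mathbf I$,

$$\det\boldsymbol\Lambda\ge\det(\mathbf V^\top\boldsymbol\Lambda\mathbf V)\ge\det(\mathbf U^\top\mathbf W_r\mathbf U)\prod_{j\le k}(\sigma_j^2/M).$$

Finally, $-\log\det(\mathbf U^\top\mathbf W_r\mathbf U)\le h(\mathbf U^\top\mathbf W_r\mathbf U)+k\le h(\mathbf W_r)+k$, by Fischer's determinant inequality. □

**Lemma A.0.2.** *Under Assumption 3.1.1, there are constants $\varepsilon_N\to0$ and events $\Omega_N$ with $\mathrm P(\Omega_N)\to1$, on which $\mathbb E_T|\mathbf e_t|^2\le3MN/2$ and the following hold.*

*(a) Every form $\zeta_t=\sum_{p=0}^P\langle\boldsymbol\Theta_p,\mathbf X_{t-p}\rangle+\mathbf b^\top\mathbf z_{t-1}$ with all $\operatorname{rank}\boldsymbol\Theta_p\le2$ satisfies $|\mathbb E_T\zeta_t^2-\mathbb E\zeta_t^2|\le\varepsilon_N\mathbb E\zeta_t^2$.*

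*(b) Every parameter with $\|\mathbf W\|\le11$ and $q\le N^3$ satisfies*

$$|\mathcal L-h(\mathbf W)-q|\le\varepsilon_N\{h(\mathbf W)/\log N+q+M\}.\tag{8}$$

*Proof.* Put $\eta^2=N\log^2N/T\to0$. We use the Hanson–Wright inequality [Rudelson and Vershynin, 2013]: a quadratic form with matrix $\mathbf Q$ in a standard normal vector is within $C(\|\mathbf Q\|_{\rm F}\sqrt x+\|\mathbf Q\|x)$ of its mean with probability at least $1-2e^{-x}$.

Let $\boldsymbol\xi_t$ stack $\mathbf X_t,\dots,\mathbf X_{t-P},\mathbf z_{t-1}$. Since $\|[g_d]\|_{\rm F}\le CN$, we have $\mathbb E|\boldsymbol\xi_t|^2\le CN^2$. Moreover, $\boldsymbol\xi_t$ is a moving average of i.i.d. standard normal vectors whose $k$th coefficient has operator norm at most $CN\rho_1^k$, for a fixed $\rho_1<1$. We include in $\Omega_N$ the events $\mathbb E_T|\boldsymbol\xi_t|^2\le N^3$ and $\mathbb E_T|\mathbf e_t|^2\le3MN/2$.

The $\boldsymbol\Phi_p^*$ are bounded, being polynomials in $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_P$. Given the covariate series and the frames before $t-P$, the stacked frames therefore have covariance at least $c\mathbf I$. This gives $\mathbb E\zeta_t^2\ge c\sum_p\|\boldsymbol\Theta_p\|_{\rm F}^2$, with no rank restriction. The triangle inequality gives $c|\mathbf b|\le(\mathbb E\zeta_t^2)^{1/2}+CN\sum_p\|\boldsymbol\Theta_p\|_{\rm F}$. Hence

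$$\operatorname{Cov}(\boldsymbol\xi_t)\succeq cN^{-2}\mathbf I.\tag{9}$$

For (a), normalize $\mathbb E\zeta_t^2=1$. By (9), the coefficient vector of $\zeta_t$ has norm at most $CN$. Its moving average coefficients thus satisfy $\sum_k|\mathbf c_k|^2=1$ and $|\mathbf c_k|\le CN^2\rho_1^k$. Splitting the sum at $k=C\log N$ gives $(\sum_k|\mathbf c_k|)^2\le C\log N$. So the covariance of $(\zeta_1,\dots,\zeta_T)$ has trace $T$ and norm at most $C\log N$.

The admissible coefficients are described by $O(N)$ polynomially bounded parameters, and have an $N^{-10}$-net of size $e^{CN\log N}$. Hanson–Wright with $x=C'N\log N$ gives $|\mathbb E_T\zeta_t^2-1|\le C\eta$ on the whole net, with probability tending to one. Passing from the net to all coefficients adds $o(1)$.

For (b), write

$$\mathcal L=h(\mathbf W)+\mathbb E_T\|\mathbf Y_t\|_{\mathbf W}^2+\{\mathbb E_T\mathbf e_t^\top(\mathbf W-\mathbf I)\mathbf e_t-\operatorname{tr}(\mathbf W-\mathbf I)\}+2\mathbb E_T\mathbf e_t^\top\mathbf W\mathbf y_t.$$

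Every $\mathbf u^\top\mathbf Y_t\mathbf v$ is a form as in (a). Expanding in the eigenvectors of $\mathbf W_r$ and $\mathbf W_c$ shows that the second term is $(1+o(1))q$, uniformly.

For the last two terms take $x=C'N^2\log N$, so that $x/T=C'\eta^2N/\log N$. The Kronecker products with $0\preceq\mathbf W\preceq11\mathbf I$ have an $N^{-10}$-net of size $e^{CN^2\log N}$. They also satisfy $\|\mathbf W-\mathbf I\|_{\rm F}^2\le Ch(\mathbf W)$. By Hanson–Wright and a union bound, the term in braces is uniformly bounded in absolute value by

$$C\big(\|\mathbf W-\mathbf I\|_{\rm F}\sqrt{x/T}+x/T\big)+o(1)\le C\eta\{h(\mathbf W)/\log N+N\}+o(1).$$

The vector $\mathbf W\mathbf y_t$ is linear in $\mathbf z_{t-1}$ and the past frames. Its coefficients are $D$ vectors and $P$ differences of two Kronecker products. By (9) and $\mathbb E|\mathbf W\mathbf y_t|^2\le11q$, they have Frobenius norm at most $CN^{5/2}$. They too have an $N^{-10}$-net of size $e^{CN^2\log N}$.

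For fixed coefficients and $a>0$, successive conditioning shows that

$$\mathbb E\exp\Big(\pm a\sum_t\mathbf e_t^\top\mathbf W\mathbf y_t-\frac{a^2}{2}\sum_t|\mathbf W\mathbf y_t|^2\Big)=1.$$

Take $a=\eta/\log N$. Markov's inequality and a union bound give, uniformly,

$$|\mathbb E_T\mathbf e_t^\top\mathbf W\mathbf y_t|\le\frac a2\mathbb E_T|\mathbf W\mathbf y_t|^2+\frac x{aT}+o(1)\le C\eta(q+N)+o(1).$$

Adding the three bounds proves (8). □

**Lemma A.0.3.** *On $\Omega_N$, for large $N$, the PMLE exists for every $\lambda\in(0,\infty]$. If $\min(\mathcal L+\lambda\|f\|^2)\le MN/2$, then every minimizer has $\|\mathbf W_r\|\le2e$, $\|\mathbf W_c\|\le2$ and $q\le2MN$. In particular, (8) applies to it.*

*Proof.* For unit vectors $\mathbf u,\mathbf v$, Lemma A.0.2(a) gives

$$\mathbb E_T(\mathbf u^\top\mathbf R_t\mathbf v)^2\ge\tfrac12\{1+\mathbb E(\mathbf u^\top\mathbf Y_t\mathbf v)^2\},\qquad\text{hence}\qquad\mathbb E_T\|\mathbf R_t\|_{\mathbf W}^2\ge\tfrac12(\operatorname{tr}\mathbf W+q).\tag{10}$$

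By the representer theorem, $f$ may be restricted to a finite-dimensional space. On a sublevel set of the loss, (10) confines $\mathbf W$ to a compact set of positive definite matrices. Then (9) bounds the $\boldsymbol\Delta_p$, and the penalty bounds $f$. Kronecker products form a closed set, so a minimizer exists.

The likelihood equations for the two covariance factors, combined with (10), give

$$\mathbf W_c^{-1}=\frac{\mathbb E_T\mathbf R_t^\top\mathbf W_r\mathbf R_t}M\succeq\frac12\mathbf I,\qquad\mathbf W_r^{-1}=\frac{\mathbb E_T\mathbf R_t\mathbf W_c\mathbf R_t^\top}N\succeq\frac{\operatorname{tr}\mathbf W_c}{2N}\mathbf I.$$

They also give $\mathbb E_T\|\mathbf R_t\|_{\mathbf W}^2=MN$, so $q\le2MN$. By hypothesis $\ell\le2MN$, that is, $-\log\det\mathbf W\le MN$. The arithmetic–geometric mean inequality now gives $\operatorname{tr}\mathbf W_c/N=\operatorname{tr}\mathbf W/(MN)\ge1/e$, so $\|\mathbf W_r\|\le2e$. □

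In Sections B and C we argue deterministically along an arbitrary sequence of samples in $\Omega_N$. The resulting limits then hold in probability.

## B Proof of Theorem 3.1.2 and Its Consequences

We first show that approximate covers on fine grids bound the weighted rank of the limit.

**Lemma B.0.1.** *Let $\varphi^{(N)}\to\varphi$ uniformly, with $\varphi$ continuous. Suppose that $\|[\varphi_d^{(N)}]-\mathbf C_d\|_{\rm F}^2=o(MN)$ for each $d$, where $\mathrm{rk}_\nu(\mathbf C_1,\dots,\mathbf C_D)\le k$ for a fixed $k$. Then $\mathrm{rk}_\nu(\varphi)\le k$.*

*Proof.* Fix finite sets $S,S'\subset[0,1]$ and $\delta>0$. Let $\mathbf L$ be the $|S|\times M$ matrix whose rows average over the grid points within $\delta$ of each point of $S$. Define $\mathbf L'$ likewise for $S'$. For fixed $\delta$ we have $\|\mathbf L\|\|\mathbf L'\|=O((MN)^{-1/2})$, so

$$\mathbf L[\varphi_d^{(N)}]\mathbf L'^\top=\mathbf L\mathbf C_d\mathbf L'^\top+o(1).$$

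The tuple $(\mathbf L\mathbf C_d\mathbf L'^\top)_d$ lies in the closed set $\{\mathrm{rk}_\nu\le k\}$. Letting $N\to\infty$ and then $\delta\to0$ shows that $\varphi|_{S\times S'}$ lies in it too. □

*Proof of Theorem 3.1.2.* **Upper bound.** Take $f^\circ\in\mathcal M_\theta$. Its matrices $\mathbf F_d$ have a cover $(U,V)$ of cost at most $\mathrm{rk}_\nu(g-f^\circ)<\infty$. Use the true $\boldsymbol\Phi_p^*$ and

$$\mathbf W=(\boldsymbol\Pi_V^\perp+\boldsymbol\Pi_V/N)\otimes(\boldsymbol\Pi_U^\perp+\boldsymbol\Pi_U/N).$$

Then $h(\mathbf W)\le(N\dim U+M\dim V)\log N$ and $q\le C\sum_d\|\mathbf F_d\|_{\rm F}^2/N\le CM$. By (8) and Lemma A.0.3, the PMLE satisfies

$$(1-\varepsilon_N)\{h(\mathbf W)+q\}+\lambda\|\widehat g\|^2\le(\min J_\theta+o(1))M\log N.\tag{11}$$

From here on, $\mathbf W$, $q$ and $\mathbf F_d$ refer to the PMLE. Any subsequence has a further subsequence along which

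$$\widehat g\rightharpoonup f,\qquad\|\widehat g\|\to s\ge\|f\|,\qquad h(\mathbf W)/(M\log N)\to m<\infty.$$

**Lower bound.** We claim that $m\ge\mathrm{rk}_\nu(g-f)$. Fix $\epsilon\in(0,1/3)$ and a finite $k\le\mathrm{rk}_\nu(g-f)$. For $x\in[\epsilon,1-2\epsilon]$, let $U_x$ be spanned by the eigenvectors of $\mathbf W_r$ with eigenvalue below $N^{-x}$. Let $V_x$ be spanned by those of $\mathbf W_c$ with eigenvalue below $N^{-(1-\epsilon-x)}$. By (7) and (11), uniformly in $x$,

$$\|\boldsymbol\Pi_{U_x}^\perp\mathbf F_d\boldsymbol\Pi_{V_x}^\perp\|_{\rm F}^2\le N^{1-\epsilon}\|\mathbf F_d\|_{\mathbf W}^2\le CN^{1-\epsilon}M\log N=o(MN).$$

It follows that, for large $N$,

$$\nu\dim U_x+\dim V_x\ge k\quad\text{for all }x\in[\epsilon,1-2\epsilon].\tag{12}$$

Indeed, only finitely many costs lie below $k$. If (12) failed infinitely often, the cost would equal a fixed $k'<k$ along some subsequence of pairs $(N,x)$. The tuple $\mathbf F_d-\boldsymbol\Pi_{U_x}^\perp\mathbf F_d\boldsymbol\Pi_{V_x}^\perp$ is covered by $(U_x,V_x)$. Undoing the whitening preserves its weighted rank and changes norms by bounded factors. Lemma B.0.1 would then give $\mathrm{rk}_\nu(g-f)\le k'$, a contradiction.

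Once $\epsilon\log N\ge1$, every $w>0$ satisfies

$$w-1-\log w\ge(\log(1/w)-\epsilon\log N)_+=\log N\int_\epsilon^\infty\mathbf 1\{w<N^{-x}\}\,dx.$$

Sum this over the eigenvalues of both factors. The map $x\mapsto1-\epsilon-x$ preserves $[\epsilon,1-2\epsilon]$, so (6) and (12) give

$$\frac{h(\mathbf W)}{M\log N}\ge\int_\epsilon^{1-2\epsilon}\Big(\frac NM\dim U_x+\dim V_x\Big)dx\ge(1-o(1))(1-3\epsilon)k.$$

Since $\epsilon$ and $k$ are arbitrary, the claim follows.

**Conclusion.** Combining the claim with (11),

$$\min J_\theta\le\mathrm{rk}_\nu(g-f)+\theta\|f\|^2\le m+\theta s^2\le\min J_\theta.$$

Hence $f\in\mathcal M_\theta$, $m=\mathrm{rk}_\nu(g-f)$ and $s=\|f\|$. The last equality turns weak convergence into norm convergence. □

*Proof of Corollary 3.1.3.* If $0<\theta<\theta_c$, then $\mathcal M_\theta=\{g\}$ by (4), and the theorem applies. If $\theta=0$, comparison with the true parameter gives

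$$h(\mathbf W)+q\le2\lambda\|g\|^2+o(M).\tag{13}$$

By (6), $h(\mathbf W_r)$ and $h(\mathbf W_c)$ are then $o(\log N)$, so $\mathbf W\succeq N^{-o(1)}\mathbf I$. Now (7) gives $\sum_d\|\mathbf F_d\|_{\rm F}^2\le N^{1+o(1)}=o(MN)$. This proves part 1.

For part 2, pick $\theta'\in(\theta_c,\theta)$. Then $g\notin\mathcal M_{\theta'}$, so every $f\in\mathcal M_{\theta'}$ has $1+\theta'\|f\|^2\le\theta'\|g\|^2$. The norm of a penalized minimizer does not increase with the penalty weight. The theorem at $\theta'$ therefore gives $\|\widehat g\|^2\le\|g\|^2-1/\theta'+o(1)$.

A closed ball of radius less than $\|g\|$ is compact in the uniform norm and excludes $g$. It is thus at positive $L^2$ distance from $g$. The Riemann sums defining the MSE converge uniformly on this ball, which proves part 2.

For part 3, density provides $f_0$ of arbitrarily small norm with $\mathrm{rk}_\nu(g-f_0)<\infty$, so $\theta_c<\infty$. Every $f\in\mathcal M_{\theta'}$ has $\|f\|^2\le\|f_0\|^2+\mathrm{rk}_\nu(g-f_0)/\theta'$. Use monotonicity again, and let $\theta'\to\infty$ and then $\|f_0\|\to0$. □

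*Proof of Corollary 3.1.4.* Identify $\mathcal H_K$ with the Hilbert–Schmidt operators between the two factor spaces. The rank of a function equals that of its operator, since the kernel sections span dense subspaces. By the Eckart–Young theorem,

$$\min J_\theta=\min_k\Big\{k+\theta\sum_{j>k}\sigma_j^2\Big\}.$$

The unique optimal $k$ is the number of indices $j$ with $\theta\sigma_j^2>1$. Either $k=0$ or $\sigma_k>\sigma_{k+1}$, so the best rank-$k$ approximation $g-f$ is unique. □

*Proof of Proposition 3.1.5.* By (13), the pilot has $h(\widetilde{\mathbf W})\le CM$, so $\widetilde{\mathbf W}\asymp\mathbf I$ by (6). Also $\|\widetilde{\mathbf W}\|\le11$ by Lemma A.0.3. Compare the second-stage fit with $(\boldsymbol\Phi^*,g,\widetilde{\mathbf W})$. First (10) gives $q\le CMN$, so that (8) applies. Then (8) gives $q\le C(M+\lambda)$, and (7) finishes the proof. □

## C Proof of Theorem 3.2.2

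We use two facts.

**(F1)** If $\mathbf S$ is symmetric and $\mathbf S'$ is any matrix of the same size, their eigenvalues can be paired so that $\sum_i|\mu_i-\mu_i'|^2\le2\|\mathbf S-\mathbf S'\|_{\rm F}^2$ [Kahan, 1975].

**(F2)** Suppose that $\|\mathbf B'\otimes\mathbf A'-\mathbf B\otimes\mathbf A\|_{\rm F}^2=o(N)$ and $\|\mathbf A\|_{\rm F}^2,\|\mathbf B\|_{\rm F}^2\ge cN$. Then the factors can be scaled so that $\|\mathbf A'-\mathbf A\|_{\rm F}+\|\mathbf B'-\mathbf B\|_{\rm F}\to0$.

To verify (F2), scale so that $\langle\mathbf A'-\mathbf A,\mathbf A\rangle=0$. The difference is then the orthogonal sum of $(\mathbf B'-\mathbf B)\otimes\mathbf A$ and $\mathbf B'\otimes(\mathbf A'-\mathbf A)$.

*Proof.* We have $\kappa^2\asymp MN$ and $\mathbf X_t=\kappa s_t\mathbf u\mathbf v^\top+\mathbf Z_t$, where $\mathbf Z_t$ solves (1) with $g=0$. The series $\mathbf Z_t$ is independent of the covariate, and $\mathbf I\preceq\operatorname{Cov}(\mathbf{vec}\,\mathbf Z_t)\preceq C\mathbf I$. Put

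$$\tau^2=\mathbb Es_t^2,\qquad\delta=\mathbb E(z_ts_t)/\tau^2=\gamma-\alpha\beta,\qquad\sigma^2=\mathbb E(z_t-\delta s_t)^2>0.$$

An orthogonal decomposition of $\mathbf Y_t$ gives

$$q=\sigma^2\|\mathbf F\|_{\mathbf W}^2+\tau^2\|\delta\mathbf F-\kappa\boldsymbol\Delta(\mathbf u\mathbf v^\top)\|_{\mathbf W}^2+\mathbb E\|\boldsymbol\Delta(\mathbf Z_t)\|_{\mathbf W}^2.\tag{14}$$

If $\lambda=o(M)$, then (13) gives $\mathbf W\asymp\mathbf I$ and $q=o(M)$. Hence $\|\boldsymbol\Delta\|_{\rm F}^2=o(M)$, and part 1 follows from (F2) and (F1). We prove part 2 in four steps.

**Step 1: the fitted covariance.** The competitor of Section B with $f^\circ=0$, $U=\{0\}$ and $V=\operatorname{span}(\mathbf v)$ has $\mathcal L\le M\log N+CM$. By Lemma A.0.3 and (8), the PMLE satisfies

$$h(\mathbf W)+q/2+\lambda\|\widehat g\|^2\le M\log N+CM.\tag{15}$$

We have $\|\widehat g\|\to0$. For $\theta=\infty$ this follows from (15). For finite $\theta$ it follows from Theorem 3.1.2, since $\mathcal M_\theta=\{0\}$. Thus $\|\mathbf F/\kappa-\mathbf u\mathbf v^\top\|_{\rm F}\to0$, and the leading right singular vector of $\mathbf F$ can be chosen as $\widehat{\mathbf v}=\mathbf v+o(1)$. Put $\boldsymbol\Pi=\mathbf I-\widehat{\mathbf v}\widehat{\mathbf v}^\top$.

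Apply Lemma A.0.1 to $\sigma\mathbf F/2$ with $k=1$, noting that $\|\sigma\mathbf F/2\|_{\mathbf W}^2\le q/4$. With (15), its two lines give

$$\det\boldsymbol\Lambda\le CN,\qquad(N-M)h(\mathbf W_r)+Mh(\boldsymbol\Lambda^{1/2}\mathbf W_c\boldsymbol\Lambda^{1/2})+q/4\le CM.$$

Since $\nu>1$, we obtain $\mathbf W_r\asymp\mathbf I$ and $\mathbf W_c^{-1}\asymp\boldsymbol\Lambda\asymp\mathbf I+\mathbf F^\top\mathbf F/M$. The largest eigenvalue of $\boldsymbol\Lambda$ is of order $N$ and all the others are at least one. The determinant bound therefore makes all the others $O(1)$. In summary,

$$\mathbf W_r\asymp\mathbf I,\qquad\mathbf W_c\asymp\boldsymbol\Pi+\widehat{\mathbf v}\widehat{\mathbf v}^\top/N,\qquad q\le CM.\tag{16}$$

**Step 2: a sharper comparison.** Put $\omega=\sigma^2\kappa^2\mathbf u^\top\mathbf W_r\mathbf u/M\asymp N$ and $\mathbf B^\circ=\mathbf B^*+(\delta/\alpha)\mathbf v\mathbf v^\top$. Consider the competitor with $f=0$, coefficient $\mathbf B^\circ\otimes\mathbf A^*$ and precision $(\mathbf I+\omega\mathbf v\mathbf v^\top)^{-1}\otimes\mathbf W_r$. For it, the second term of (14) vanishes and the third is $O(M/N)$. By Lemma A.0.1, its value of $h+q$ is

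$$Nh(\mathbf W_r)+M\log(1+\omega)+O(1).$$

For the PMLE, the same lemma and $\mathbf F\mathbf v=\kappa(\mathbf u+o(1))$ give

$$h(\mathbf W)+\sigma^2\|\mathbf F\|_{\mathbf W}^2\ge Nh(\mathbf W_r)+M\log(1+\omega)-o(M).$$

Both parameters have $h=O(M\log N)$ and $q=O(M)$, so the error in (8) is $o(M)$ for both. The last two terms of (14) are therefore $o(M)$ at the PMLE. By (16),

$$\|\boldsymbol\Pi\widehat{\mathbf B}\otimes\widehat{\mathbf A}-\boldsymbol\Pi\mathbf B^*\otimes\mathbf A^*\|_{\rm F}^2=o(M),\qquad\|(\widehat{\mathbf A}\mathbf u)(\widehat{\mathbf B}\mathbf v)^\top-\gamma\mathbf u\mathbf v^\top\|_{\rm F}\to0.$$

Scale the factors as in (F2), and multiply the second relation on the left by $\mathbf u^\top$. This yields

$$\|\widehat{\mathbf A}-\mathbf A^*\|_{\rm F}\to0,\qquad\|\boldsymbol\Pi(\widehat{\mathbf B}-\mathbf B^*)\|_{\rm F}\to0,\qquad\widehat{\mathbf B}\mathbf v=(\gamma/\alpha)\mathbf v+o(1).\tag{17}$$

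**Step 3: the remaining row of $\widehat{\mathbf B}$.** Write $\widehat{\mathbf B}^\top\widehat{\mathbf v}=b\mathbf v+\mathbf w$ with $\mathbf w\perp\mathbf v$. By (17), $b\to\gamma/\alpha$. We show that $|\mathbf w|=O(1)$.

We shrink $\Omega_N$ in two ways. First, we require Lemma A.0.2(a) for $\mathbf Z_t$ as well; its proof did not use $g\ne0$. Second, we require $\|\mathbb E_Ta_t\mathbf Z_{t-1}\|\le1$ for each of the series $a_t=s_t,\ s_{t-1},\ z_{t-1}$. Given the covariate, each of these matrices is centered Gaussian with covariance at most $C(\mathbb E_Ta_t^2/T)\mathbf I$, because $\mathbf Z_t$ has bounded spectral density. A union bound over $1/4$-nets of the two unit spheres bounds its norm by $O_P(\sqrt{N/T})$. So we still have $\mathrm P(\Omega_N)\to1$.

The likelihood equation for $\mathbf B$ is $\mathbb E_T\mathbf R_t^\top\mathbf W_r\widehat{\mathbf A}\mathbf X_{t-1}=\mathbf 0$. Multiply it by $\widehat{\mathbf v}^\top$ on the left and by $\mathbf w$ on the right. Since $\mathbf X_{t-1}\mathbf w=\mathbf Z_{t-1}\mathbf w$,

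$$\mathbb E_T|\mathbf W_r^{1/2}\widehat{\mathbf A}\mathbf Z_{t-1}\mathbf w|^2=\mathbb E_T(\mathbf n_t+\mathbf m_t)^\top\mathbf W_r\widehat{\mathbf A}\mathbf Z_{t-1}\mathbf w,$$

where

$$\mathbf n_t=\mathbf Z_t\widehat{\mathbf v}-b\widehat{\mathbf A}\mathbf Z_{t-1}\mathbf v,\qquad\mathbf m_t=s_t\kappa(\mathbf v^\top\widehat{\mathbf v})\mathbf u-s_{t-1}b\kappa\widehat{\mathbf A}\mathbf u-z_{t-1}[\widehat g]\widehat{\mathbf v}.$$

By Lemma A.0.2(a), the left side is at least $c\|\widehat{\mathbf A}\|_{\rm F}^2|\mathbf w|^2\ge cM|\mathbf w|^2$. By the same lemma and the Cauchy–Schwarz inequality, $\mathbf n_t$ contributes at most $CM|\mathbf w|$ to the right side. Each term of $\mathbf m_t$ is one of the series $a_t$ times a vector of norm $O(N)$, so $\mathbf m_t$ contributes at most $CN|\mathbf w|$. Hence $|\mathbf w|\le C$.

**Step 4: eigenvalues.** By (17) and Step 3,

$$\widehat{\mathbf B}=\widehat{\mathbf v}(b\mathbf v+\mathbf w)^\top+\boldsymbol\Pi\widehat{\mathbf B}=\mathbf B^\circ+\mathbf v\mathbf w^\top+\boldsymbol\Xi,\qquad\|\boldsymbol\Xi\|_{\rm F}\le\epsilon^2,$$

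for some positive $\epsilon\to0$. Conjugate by $\mathbf S=\mathbf I-(1-\epsilon)\mathbf v\mathbf v^\top$. This fixes $\mathbf B^\circ$, multiplies $\mathbf v\mathbf w^\top$ by $\epsilon$, and enlarges the norm of $\boldsymbol\Xi$ by a factor of at most $1/\epsilon$. So $\|\mathbf S\widehat{\mathbf B}\mathbf S^{-1}-\mathbf B^\circ\|_{\rm F}\to0$.

The symmetric matrix $\mathbf B^\circ$ has the eigenvalues of $\mathbf B^*$, with one copy of $\beta$ replaced by $\beta+\delta/\alpha=\gamma/\alpha$. Applying (F1) to both factors completes the proof. □

## D Proof of Theorem 3.2.3

*Proof.* Whiten as in Section A, which affects neither the assumptions nor the eigenvalues. For fixed $(\kappa,\phi)$, the sample second moments of $(\mathbf X_t,\mathbf X_{t-1})$ converge almost surely to a positive definite limit. So (10) eventually holds, and the minimizers stay in a fixed compact set. The loss converges uniformly on that set, which proves the first assertion. It remains to study the minimizers of $h(\mathbf W)+q$ with $\mathbf F=\kappa\mathbf G$. The constants below do not depend on $\kappa\ge1$ or on $\phi$ near one.

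The spanning assumption says that $\boldsymbol\Phi^*$ has a cyclic vector, so its kernel has dimension at most one. A singular factor would give a kernel of dimension at least $M\ge2$. Thus $\mathbf A^*$ and $\mathbf B^*$ are invertible.

Expanding $\mathbf Y_t$ in the innovations $\epsilon_t$ gives

$$q=\|\kappa\mathbf G\|_{\mathbf W}^2+\kappa^2\sum_{j\ge0}\|\phi^{j+1}\mathbf G-\boldsymbol\Delta(\mathbf H_j)\|_{\mathbf W}^2+\mathbb E\|\boldsymbol\Delta(\mathbf Z_t)\|_{\mathbf W}^2,\tag{18}$$

where $\mathbf Z_t$ is the series with $\kappa=0$ and

$$\mathbf H_j=\sum_{i=0}^j\phi^{j-i}\boldsymbol\Phi^{*i}(\mathbf G)=(\phi^{j+1}\mathbf I-\boldsymbol\Phi^{*(j+1)})(\phi\mathbf I-\boldsymbol\Phi^*)^{-1}(\mathbf G).$$

We have $(\phi\mathbf I-\boldsymbol\Phi^*)^{-1}(\mathbf G)=\mathbf H+O(1-\phi)$ and $\sum_j\phi^{2j}(1-\phi)^2\le1$. Therefore $\sum_j\|\phi^{j+1}\mathbf H-\mathbf H_j\|_{\rm F}^2\le C$.

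**A competitor.** Let $k=\operatorname{rank}\mathbf G$, and let $\mathbf J$ be a right inverse of $\mathbf A^*\mathbf H$. Take

$$\mathbf A=\mathbf A^*,\qquad\mathbf B^\top=\mathbf B^{*\top}+\mathbf J\mathbf G,\qquad\mathbf W=(\mathbf I+\kappa^2\mathbf G^\top\mathbf G)^{-1}\otimes\mathbf I.$$

Then $\boldsymbol\Delta(\mathbf X)=\mathbf A^*\mathbf X\mathbf J\mathbf G$, so $\boldsymbol\Delta(\mathbf H)=\mathbf G$ and $\kappa\|\boldsymbol\Delta(\mathbf X)\|_{\mathbf W}\le C\|\mathbf X\|_{\rm F}$. The matrices in the sum in (18) equal $\boldsymbol\Delta(\phi^{j+1}\mathbf H-\mathbf H_j)$, so $q\le C$. The minimum of $h+q$ is thus at most $2Mk\log\kappa+C$.

**The minimizers.** Apply Lemma A.0.1 to $\kappa\mathbf G$. Together with (18), it shows that every minimizer satisfies

$$(N-M)h(\mathbf W_r)+Mh(\boldsymbol\Lambda^{1/2}\mathbf W_c\boldsymbol\Lambda^{1/2})+\kappa^2\sum_j\|\phi^{j+1}\mathbf G-\boldsymbol\Delta(\mathbf H_j)\|_{\mathbf W}^2\le C.$$

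Hence $\mathbf W_r\asymp\mathbf I$ and $\mathbf W_c\asymp\boldsymbol\Lambda^{-1}\succeq c(\boldsymbol\Pi+\kappa^{-2}\mathbf I)$, where $\boldsymbol\Pi$ projects onto $\ker\mathbf G$. It follows that

$$\sum_j\|\phi^{j+1}\mathbf G-\boldsymbol\Delta(\mathbf H_j)\|_{\rm F}^2\le C,\qquad\sum_j\|\boldsymbol\Delta(\mathbf H_j)\boldsymbol\Pi\|_{\rm F}^2\le C\kappa^{-2}.\tag{19}$$

As $\phi\to1$, the matrices $\mathbf H_j$ converge to the partial sums $\overline{\mathbf H}_j=\sum_{i\le j}\boldsymbol\Phi^{*i}(\mathbf G)$. The first $MN$ of these form a basis, so $\boldsymbol\Delta$ is bounded. Let $\mathbf B\otimes\mathbf A=\boldsymbol\Phi^*+\overline{\boldsymbol\Delta}$ be a limit point.

The second bound in (19) gives $\boldsymbol\Pi\mathbf B\otimes\mathbf A=\boldsymbol\Pi\mathbf B^*\otimes\mathbf A^*$. Since $k\le M<N$ and $\mathbf B^*$ is invertible, $\boldsymbol\Pi\mathbf B^*\ne\mathbf 0$. We may therefore scale the factors so that $\mathbf A=\mathbf A^*$.

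The first bound and Fatou's lemma give $\sum_j\|\mathbf G-\overline{\boldsymbol\Delta}(\overline{\mathbf H}_j)\|_{\rm F}^2<\infty$. Since $\overline{\mathbf H}_j\to\mathbf H$, we get $\overline{\boldsymbol\Delta}(\mathbf H)=\mathbf G$. Consequently,

$$\mathbf A^*\mathbf H\mathbf B^\top=\boldsymbol\Phi^*(\mathbf H)+\mathbf G=\mathbf H,\qquad\text{that is,}\qquad\mathbf B\mathbf H^\top=\mathbf H^\top(\mathbf A^{*\top})^{-1}.$$

As $\mathbf H^\top$ is injective, every $1/\alpha_j$ is an eigenvalue of $\mathbf B$. So every $\alpha_i/\alpha_j$ is an eigenvalue of $\mathbf B\otimes\mathbf A^*$. Continuity of the spectral radius gives (5).

**Genericity.** After clearing the denominator $\det(\mathbf I-\boldsymbol\Phi^*)$, each of the two assumptions fails only on the zero set of a polynomial in $(\mathbf A^*,\mathbf B^*,\mathbf U,\mathbf V)$. Neither polynomial vanishes identically. To see this, take $\mathbf G$ to be the all-ones matrix, and take diagonal $\mathbf A^*,\mathbf B^*$ with distinct products $\alpha_i\beta_j\in(0,1)$. The spanning property then follows from a Vandermonde determinant. The matrix $\mathbf H=(1/(1-\alpha_i\beta_j))$ is a rescaled Cauchy matrix, which has rank $M$.

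Finally, outside the zero set of a discriminant, the products $\alpha_i\alpha_j$ with $i\le j$ are distinct. Two different eigenvalues of equal modulus must then be complex conjugates. For $M\ge3$ the moduli therefore cannot all be equal, and the right side of (5) exceeds one. □
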